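\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\ps}{\mathsf{p}}
\newcommand{\tr}{\mathtt{Tr}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}
\title{The Least Number of Samples That Attains the High-Rate Distortion Bound for Periodic Signals at Every Band Position}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian periodic signal with $N$ consecutive harmonics is to be estimated from $M$ noisy samples per period. Mohammadi and Marvasti gave a lower bound on the distortion that is attained above the Nyquist rate, a rate that grows with the position of the band. We prove that the least number of samples that attains their bound at every band position is exactly $4N-2$. Every larger even number also attains it. For $M$ of either parity, the bound is attained whenever $M\geq 10N-6$, and whenever $M\geq 6N-3$ provided that the index of the highest harmonic exceeds an absolute constant. For fixed $\epsilon>0$ and large $N$, all $M\geq(4+\epsilon)N$ attain it outside a vanishing fraction of band positions. For $M<3N$, we find all cases in which the bound is attained, and show that in these cases an optimal sampling set consists of one or two uniform grids. The results hold for both the average and the variance of the distortion, at every positive noise level.
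\end{abstract}

\section{Introduction}
The number of degrees of freedom of a bandpass signal is set by the width of its band \cite{Landau}, while its Nyquist rate is set by its highest frequency. For a narrow band on a high carrier, the second quantity is far larger than the first. Without noise, nonuniform sampling removes this difference. With noise, one must also ask whether the samples are used as efficiently as they would be above the Nyquist rate. This paper studies how many samples are needed for there to be no loss at all.

\textbf{System Model:} We use the model of Mohammadi and Marvasti \cite{MM}. A real signal of period $T$ has independent Gaussian Fourier coefficients of variance $\ps$ at the harmonics $N_1,\dots,N_2$, and $N=N_2-N_1+1$. It passes through a passive filter and is sampled $M$ times per period in Gaussian noise of variance $\sigma^2$. Let $\D_{\min}$ be the least average distortion over all filters and sampling times, and let $SNR=N\ps/\sigma^2$. The high-rate theorem of \cite[Theorem 4]{MM} states that
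\begin{equation}\label{eq:intro}
\D_{\min}\geq \frac{N\ps}{1+\frac{M}{2N}SNR},
\end{equation}
and that uniform sampling gives equality if $M\geq 2N$ and no multiple of $M$ lies in $[2N_1,2N_2]$. This includes all $M>2N_2$, that is, all rates above the Nyquist rate. However, no fixed $M$ meets this criterion at all band positions, since it fails whenever $M$ divides $2N_1$.

\textbf{Overview of Main Results:} We replace the condition $M>2N_2$ by conditions in which the required number of samples is proportional to $N$.
\begin{itemize}
\item Equality holds in \eqref{eq:intro} for every $N_1$ and every even $M\geq 4N-2$. For each $M<4N-2$, even or odd, there is an explicit $N_1$ for which the inequality is strict (Theorem \ref{T:main}).
\item Equality holds for all $M\geq 10N-6$. If $N_2$ exceeds an absolute constant, it holds for all $M\geq 6N-3$ (Theorem \ref{T:odd}).
\item For fixed $\epsilon>0$ and large $N$, equality holds for all $M\geq(4+\epsilon)N$ unless $N_1$ lies in a set of density at most $\exp(-N^{1/4})$ (Theorem \ref{T:typical}).
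\item For $M<3N$ and every $N_1$, we give a necessary and sufficient condition for equality (Theorem \ref{T:class}).
\end{itemize}
The number $4N-2$ is thus best possible. We do not prove that $6N-3$ is best possible for odd $M$.

\textbf{Proof technique:} Equality in \eqref{eq:intro} means that certain power sums of $M$ points on the unit circle vanish. For even $M\geq4N-2$, two interleaved grids suffice, and this part is easy. For odd $M$ and a high band, we perturb a uniform grid by noise shaping and apply a fixed point theorem. The converse results come from the polynomial whose zeros are the reciprocals of the points. The sharpness of $4N-2$ rests on an arithmetic obstruction involving two quadratic fields.

\textbf{Related works:} The bound \eqref{eq:intro} and its equality condition are from \cite{MM}. That paper also attains the bound for $M=2N$ when $N$ divides $2N_1-1$, and for arbitrary $N_1$ with up to $2^{3N-2}$ samples. The model is extended in \cite{MFM} to a signal observed through several corrupted copies. Interleaved grids for bandpass signals go back to Kohlenberg \cite{Kohlenberg}; see also \cite{Vaughan,Lin}. Our construction for even $M$ is an instance of this classical idea, with the delay chosen as in quadrature sampling.

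A sampling set that attains \eqref{eq:intro} is an equal-weight quadrature rule, also called a design. Kane's theorem on homogeneous spaces \cite[Theorem 10]{Kane} yields such a set for every $N_1$ when $M>(6N-4)(6N-5)$. To our knowledge, this quadratic threshold is the best published one that covers all larger $M$ independently of $N_1$. Bartel et al.\ \cite{Bartel} obtain exact rules with $O(N)$ nodes for these spectra, but with weights that need not be equal. In the present model, this would require a separate noise variance for each sample. Hong \cite{Hong} showed that at most $2N$ points with $N-1$ vanishing initial power sums form one or two regular polygons, and that this fails for more points. Theorem \ref{T:class} shows that the additional bandpass conditions extend this rigidity to all $M<3N$. Rounding an integrated sequence and then differencing it, as we do for odd $M$, is the principle of $\Sigma\Delta$ modulation \cite{DD}.

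\textbf{Organization of the Paper:} Section \ref{sec:def} sets up the model, and Section \ref{sec:overview} explains the methods. The theorems are stated in Section \ref{sec:main}. Section \ref{sec:ext} treats unequal variances and discrete signals. The proofs are collected in Appendix \ref{sec:proofs}.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|c|c|}
\hline
Notation & Description\\ \hline
$[a:b]$, $j$ & The integers from $a$ to $b$; the imaginary unit\\ \hline
$N_1$, $N_2$, $N$ & Lowest harmonic, highest harmonic, number of harmonics\\ \hline
$c$ & $N_1+N_2$\\ \hline
$\W$ & $[2N_1:2N_2]=[c-N+1:c+N-1]$\\ \hline
$M$, $t_i$ & Number of samples; sampling times\\ \hline
$z_i$, $s_k$ & $z_i=e^{j2\pi t_i/T}$ and $s_k=\sum_i z_i^k$\\ \hline
\end{tabular}
\caption{Notation used throughout the paper.}
\end{table}

\section{Problem Definition}\label{sec:def}
Let $1\leq N_1\leq N_2$ and $\omega_0=2\pi/T$. The signal is
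\[
S(t)=\sum_{\ell=N_1}^{N_2}\big[A_\ell\cos(\ell\omega_0t)+B_\ell\sin(\ell\omega_0t)\big],
\]
with independent $\mathcal N(0,\ps)$ coefficients and $\ps>0$. A real LTI filter with $|H(\ell\omega_0)|\leq1$ turns $S$ into $\tilde S$. We observe $Y_i=\tilde S(t_i)+Z_i$ for $i\in[1:M]$, where $M\geq1$. The $Z_i$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of each other and of $S$. With $\hat S(t)=\mathbb E[S(t)\mid Y_1,\dots,Y_M]$, put
\[
\D=\mathbb E\Big\{\frac1T\int_0^T|\hat S(t)-S(t)|^2dt\Big\},\qquad
\V=\mathsf{Var}\Big\{\frac1T\int_0^T|\hat S(t)-S(t)|^2dt\Big\}.
\]
Their minima over the filter and the sampling times are $\D_{\min}$ and $\V_{\min}$.

Times are taken modulo $T$ and may coincide, so the minima exist by compactness. All our constructions use distinct times, and all our converse results allow repetitions. The results therefore also hold for the infima over distinct times.

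\section{Overview of Proof Techniques}\label{sec:overview}
Put $z_i=e^{j\omega_0t_i}$, $s_k=\sum_{i}z_i^k$ and $\W=[2N_1:2N_2]$. The window $\W$ consists of $2N-1$ integers centered at $c=N_1+N_2$. We call a sampling set \emph{tight} if
\begin{equation}\label{eq:tight}
s_k=0\qquad\text{for all }k\in[1:N-1]\cup\W .
\end{equation}
For given $N$ and $N_1$, we call $M$ \emph{achievable} if a tight set of $M$ samples exists. Our starting point is the following known result, whose short proof is recalled in Appendix \ref{pf:bound}.

\begin{lemma}[\cite{MM}]\label{L:bound}
For every passive filter and all sampling times,\footnote{The variance bound printed in \cite{MM} is twice this value. The distortion is half the squared coefficient error, so its variance carries a factor $1/4$, where \cite{MM} uses $1/2$. The equality condition is unaffected.}
\[
\D\geq\D^*\triangleq\frac{N\ps}{1+\frac{M}{2N}SNR},\qquad
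\V\geq\V^*\triangleq\frac{N\ps^2}{(1+\frac{M}{2N}SNR)^2}.
\]
In each inequality, equality holds if and only if the sampling set is tight and $|H(\ell\omega_0)|=1$ for all $\ell\in[N_1:N_2]$.
\end{lemma}

Thus $\D_{\min}=\D^*$ and $\V_{\min}=\V^*$ when $M$ is achievable, and both minima are strictly larger otherwise.

\emph{Grids:} An \emph{$m$-grid} is a translate of $\{aT/m:a\in[0:m-1]\}$. Its power sum $s_k$ vanishes unless $m$ divides $k$. A single surviving frequency can be cancelled by delayed copies of the grid.

\begin{lemma}\label{L:grid}
Let $m\geq N$.
\begin{enumerate}
\item[(i)] If $\W$ contains no multiple of $m$, then an $m$-grid is tight.
\item[(ii)] If $\W$ contains at most one multiple of $m$, then $rm$ is achievable for every integer $r\geq2$. A tight set is
\begin{equation}\label{eq:grid}
\Big\{\frac{aT}{m}+\frac{bT}{r\kappa}:\ a\in[0:m-1],\ b\in[0:r-1]\Big\},
\end{equation}
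where $\kappa$ is that multiple, or $\kappa=m$ if there is none.
\item[(iii)] A sum of achievable numbers is achievable.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{pf:grid}.

\emph{Perturbing a grid:} When $c$ is large, a small displacement of a sample can give $z_i^c$ any phase. We start from an $M$-grid and displace it so that $z_i^c$ imitates $z_i^{2N-1}$. In effect, this moves $\W$ to $[N:3N-2]$. Each displacement is prescribed only modulo $T/c$, and we use this freedom to push the spectrum of the displacements away from $[1:N-1]$. The remaining errors sit at the frequencies $\pm1,\dots,\pm(3N-2)$. These are distinct modulo $M$ when $M\geq6N-3$, which lets us correct all of them at once.

\emph{Converse results:} The sampling set is encoded by the polynomial
\begin{equation}\label{eq:P}
P(z)=\prod_{i=1}^M(1-z_iz)=\sum_{k=0}^Ma_kz^k=\exp\Big(-\sum_{k\geq1}\frac{s_k}{k}z^k\Big),
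\end{equation}
where the last equality is one of power series. A common shift of the times does not change which $s_k$ vanish, so we may assume $a_M=1$. Since $|z_i|=1$, we then have
\begin{equation}\label{eq:sym}
P(z)=z^M\overline{P(z)}\ \text{ for }|z|=1,\qquad\text{equivalently}\qquad a_{M-k}=\overline{a_k}.
\end{equation}
Vanishing power sums constrain the coefficients of $P$ from the low end, and \eqref{eq:sym} repeats these constraints at the high end. For $M<4N$, the two sets of constraints interact.

\section{Main Results}\label{sec:main}

\subsection{The least number of samples for all band positions}

\begin{theorem}\label{T:main}
Fix $N\geq1$. The least $M$ that is achievable for every $N_1$ is $4N-2$. More precisely, for all $\ps,\sigma>0$:
\begin{enumerate}
\item[(a)] If $M\geq4N-2$ is even, then $\D_{\min}=\D^*$ and $\V_{\min}=\V^*$ for every $N_1$. Both minima are attained, without a filter, by the set \eqref{eq:grid} with $r=2$ and $m=M/2$.
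\item[(b)] If $M<4N-2$ and $N_1=\max\{1,\lceil M/2\rceil-N+1\}$, then $\D_{\min}>\D^*$ and $\V_{\min}>\V^*$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{pf:main}. The signal has $2N$ real coefficients, so the worst band position costs an oversampling factor just under two. In part (a), the number of samples is independent of $N_1$, but the delay between the two grids does depend on it. Part (b) rests on the following fact, proved in Appendix \ref{pf:none}.

\begin{lemma}\label{L:none}
For no $M\geq1$ do there exist $M$ points on the unit circle, distinct or not, such that $s_k=0$ for all integers $k$ with $1\leq k\leq M/4$ or $M/2\leq k\leq M$.
\end{lemma}

\subsection{Odd numbers of samples}

An odd number of samples cannot be split into two equal grids. Nevertheless, the bound is attained for every $M$ beyond a linear threshold.

\begin{theorem}\label{T:odd}
There is an absolute constant $C_0$ such that $\D_{\min}=\D^*$ and $\V_{\min}=\V^*$ in each of the following cases:
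\begin{enumerate}
\item[(a)] $M\geq10N-6$;
\item[(b)] $M\geq6N-3$ and $N_2\geq C_0$.
\end{enumerate}
In particular, $M$ is achievable for all but finitely many triples $(M,N,N_1)$ with $M\geq6N-3$.
\end{theorem}

Since $N_2\geq N$, part (b) covers every band position once $N\geq C_0$. The constant given by our proof is computable but very large. Part (b) combines one construction for high bands with another for low bands.

\begin{proposition}\label{P:high}
There is an absolute constant $C_1$ such that every odd $M\in[6N-3:10N]$ is achievable when $c\geq C_1N(\log M)^{10}$.
\end{proposition}

\begin{proposition}\label{P:low}
Every odd $M\geq6N-3$ is achievable when $c\leq N^{3/2}/6$.
\end{proposition}

These three statements are proved in Appendices \ref{pf:high}--\ref{pf:odd}. For most band positions, the threshold is close to $4N$ for both parities.

\begin{theorem}\label{T:typical}
For every $\epsilon>0$ and all sufficiently large $N$, there is a periodic set $\mathcal E$ of integers, of density at most $\exp(-N^{1/4})$, such that $\D_{\min}=\D^*$ and $\V_{\min}=\V^*$ for all $N_1\notin\mathcal E$ and all $M\geq(4+\epsilon)N$.
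\end{theorem}

The proof is in Appendix \ref{pf:typical}.

\subsection{All cases of equality for $M<3N$}

A tight set with few points satisfies more equations than \eqref{eq:tight} asks for. The extra equations do not depend on the band position.

\begin{lemma}\label{L:gap}
A tight set has $M\geq2N$, and $s_k=0$ for every integer $k\neq M/2$ with $M-2N<k<2N$.
\end{lemma}

For $M<3N$, these equations determine the shape of the set.

\begin{theorem}\label{T:class}
Let $M<3N$ and let $N_1$ be arbitrary. Then $\D_{\min}=\D^*$, or equivalently $\V_{\min}=\V^*$, if and only if $M\geq2N$ and one of the following holds:
\begin{enumerate}
\item[(a)] $M$ is odd and $\W$ contains no multiple of $M$;
\item[(b)] $M$ is even and $\W$ contains at most one multiple of $M/2$.
\end{enumerate}
Every optimal sampling set is an $M$-grid in case (a), and a union of two $(M/2)$-grids in case (b).
\end{theorem}

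Both statements are proved in Appendix \ref{pf:gap}. For $M=2N$, condition (b) says that $N$ divides $2N_1-1$. The sufficient condition found in \cite{MM} at this rate is therefore also necessary.

\begin{example}\emph{Take $N_1=N=9$, the parameters plotted in \cite{MM}. Then $\W=[18:34]$, and uniform sampling attains the bound only for $M\geq35$. By Lemma \ref{L:grid}, every even $M\geq24$ is achievable. By Theorem \ref{T:class}, no $M\leq23$ is achievable, and neither is $M=25$. Hence the bound is first attained at $M=24$, by two $12$-grids with a delay of $T/48$.}
\end{example}

\subsection{The remaining cases}
When $2N_1\geq N$, condition \eqref{eq:tight} consists of $6N-4$ real equations. Up to a common shift, there are $M-1$ unknowns. Thus $6N-3$ is the first value of $M$ for which the system is not overdetermined. This count is not a lower bound, as Theorem \ref{T:main}(a) shows. We do not know in general which odd $M\in[4N-1:6N-5]$ are achievable for every $N_1$, or whether Theorem \ref{T:odd}(b) needs the restriction on $N_2$. For $3N\leq M<4N-2$, we exhibit a band position where the bound is not attained, but we do not find all such positions.

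\section{Extensions}\label{sec:ext}

\subsection{Unequal variances}
Suppose that $A_\ell$ and $B_\ell$ have variance $\ps_\ell>0$, and put
\begin{equation}\label{eq:d}
d_\ell=\Big(\frac1{\ps_\ell}+\frac{M}{2\sigma^2}\Big)^{-1},\qquad
\D^*=\sum_{\ell=N_1}^{N_2}d_\ell,\qquad \V^*=\sum_{\ell=N_1}^{N_2}d_\ell^2 .
\end{equation}
This bound on the average distortion is \cite[Proposition 2]{MM}. Appendix \ref{pf:bound} proves Lemma \ref{L:bound} in this generality. Since \eqref{eq:tight} does not involve the variances, Theorems \ref{T:main}--\ref{T:class} remain true with the values \eqref{eq:d}. A single tight set is optimal for all positive power profiles on the band and all noise levels.

\subsection{Discrete signals}
Let $T>2N_2$ be an integer, restrict the sampling times to integers, and average the squared error over the $T$ integer times. Parseval's identity gives the same expression for the distortion as before. Hence, whenever the bounds are not attained in continuous time, they are not attained in discrete time. In the other direction, the tight set \eqref{eq:grid} consists of integers when $r\kappa$ divides $T$, and it is then optimal for the discrete problem.

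\appendix
\section*{Appendix}
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{L:bound}}\label{pf:bound}
We allow unequal variances. Let $C_e$ be the error covariance matrix of the $2N$ coefficients. The distortion is half the squared norm of a $\mathcal N(0,C_e)$ vector, so $\D=\frac12\tr(C_e)$ and $\V=\frac12\tr(C_e^2)$.

Make the unitary change of variables $X_{\pm\ell}=(A_\ell\mp jB_\ell)/\sqrt2$, and write $H_\ell=H(\ell\omega_0)$. Then $\tilde S(t_i)=2^{-1/2}\sum_\ell H_\ell X_\ell z_i^\ell$, summed over $|\ell|\in[N_1:N_2]$. In these coordinates, $C_e^{-1}$ is the matrix
\[
J_{\ell\ell'}=\frac{\mathbf 1[\ell=\ell']}{\ps_{|\ell|}}+\frac{\overline{H_\ell}H_{\ell'}}{2\sigma^2}\,s_{\ell'-\ell}.
\]
For $r=1,2$, Jensen's inequality in an eigenbasis of $J$ gives
\[
(J^{-r})_{\ell\ell}\geq(J_{\ell\ell})^{-r}\geq d_{|\ell|}^{\,r}.
\]
Summing over $\ell$ proves both bounds. The first inequality is an equality for all $\ell$ exactly when $J$ is diagonal, and the second exactly when all $|H_\ell|=1$. The positive differences $\ell'-\ell$ form the set $[1:N-1]\cup\W$, which gives the equality condition. \hfill$\Box$

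\subsection{Proof of Lemma \ref{L:grid}}\label{pf:grid}
No multiple of $m$ lies in $[1:N-1]$, which proves (i). The points in \eqref{eq:grid} are distinct because $b/(r\kappa)<1/m$. Their power sums are
\[
s_k=\Big(\sum_{a=0}^{m-1}e^{j2\pi ka/m}\Big)\Big(\sum_{b=0}^{r-1}e^{j2\pi kb/(r\kappa)}\Big).
\]
The first factor vanishes unless $m$ divides $k$, and the second vanishes at $k=\kappa$. This proves (ii). For (iii), shift one tight set so that it is disjoint from the other, and take the union. \hfill$\Box$

\subsection{Proofs of Lemma \ref{L:gap} and Theorem \ref{T:class}}\label{pf:gap}
\emph{Proof of Lemma \ref{L:gap}.} Take a tight set, normalized as in \eqref{eq:sym}. By \eqref{eq:P}, $P=1+O(z^N)$ and $zP'=-P\sum_{k\geq N}s_kz^k$. Therefore
\begin{equation}\label{eq:newton}
s_k=-ka_k\qquad(1\leq k<2N).
\end{equation}
Since $s_k$ vanishes on $\W$, we have
\begin{equation}\label{eq:R}
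\sum_{i=1}^M\frac{z_i^{2N_1}}{1-z_iz}=\sum_{k\geq0}s_{2N_1+k}z^k=\frac{z^{2N-1}R(z)}{P(z)}
\end{equation}
for a polynomial $R$ of degree at most $M-2N$. At a zero $\xi$ of $P$ of multiplicity $n$, the left side has a simple pole whose residue has modulus $n$. In particular $R\neq0$, so $M\geq2N$.

Put $Q=zP'-\frac M2P$ and $R^*(z)=z^{M-2N}\overline{R(1/\bar z)}$. By \eqref{eq:sym}, $Q=-z^M\overline Q$ on the unit circle. There, the polynomial
\[
F=Q^2+z^{2N}RR^*
\]
equals $z^M(|R|^2-|Q|^2)$. Both $Q/P$ and $R/P$ have a simple pole at $\xi$ with a residue of modulus $n$. Hence, as $z\to\xi$ along the circle,
\[
|R/P|^2-|Q/P|^2=O(|z-\xi|^{-1}).
\]
It follows that $F$ vanishes at $\xi$ to order at least $2n-1\geq n$. So $G=F/P$ is a polynomial, of degree at most $M$. Since $z^{-M}F$ is real on the circle, \eqref{eq:sym} gives $G=z^M\overline G$ there. The coefficients of $G$ thus satisfy $G_k=\overline{G_{M-k}}$.

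On the other hand, $zP'=O(z^N)$, so
\[
G=\frac{M^2}4P-MzP'+\frac{(zP')^2+z^{2N}RR^*}{P}=\frac{M^2}4P-MzP'+O(z^{2N}).
\]
Thus $G_k=M(M/4-k)a_k$ for $k<2N$. If $M-2N<k<2N$, this formula applies to both $k$ and $M-k$. The symmetries of $G$ and $P$ then give $(M-2k)a_k=0$, and \eqref{eq:newton} completes the proof. \hfill$\Box$

\medskip
\emph{Proof of Theorem \ref{T:class}.} Sufficiency follows from Lemma \ref{L:grid}. Conversely, take a tight set with $M<3N$. Then $M\geq2N$ and $M-2N<N$. By \eqref{eq:tight}, Lemma \ref{L:gap} and \eqref{eq:newton}, we have $a_k=0$ for $0<k<M/2$. By \eqref{eq:sym}, the same holds for $M/2<k<M$.

If $M$ is odd, then $P=1+z^M$ and the set is an $M$-grid. Its power sums are nonzero at all multiples of $M$, which gives (a).

If $M=2m$, then $P=(1-w_1z^m)(1-w_2z^m)$ with $|w_1|=|w_2|=1$. The set is a union of two $m$-grids, and $s_{hm}=m(w_1^h+w_2^h)$. This cannot vanish for two consecutive values of $h$, since $(w_1/w_2)^h=(w_1/w_2)^{h+1}=-1$ is impossible. Hence $\W$ contains at most one multiple of $m$, which gives (b). In both cases, every optimal set is tight by Lemma \ref{L:bound}. \hfill$\Box$

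\subsection{Proof of Lemma \ref{L:none}}\label{pf:none}
Suppose that such points exist, and normalize them as in \eqref{eq:sym}. Put
\[
g(z)=-\sum_{M/4<k<M/2}\frac{s_k}kz^k,\qquad g^*(z)=z^M\overline{g(1/\bar z)},
\]
and write $\equiv$ for congruence modulo $z^{M+1}$.

\emph{Step 1: an identity on the unit circle.} Since $g^4\equiv0$, equation \eqref{eq:P} gives
\[
P\equiv1+g+\tfrac12g^2+\tfrac16g^3 .
\]
All exponents in $g^2$ and $g^3$ exceed $M/2$. The coefficients of $P$ up to degree $M/2$ are therefore those of $1+g$, and \eqref{eq:sym} gives $P=1+g+g^*+z^M$. Hence
\[
g^*+z^M\equiv\tfrac12g^2+\tfrac16g^3 .
\]
Multiplying by $g$ gives $gg^*\equiv\frac12g^3$, and so $g^*+z^M-\frac12g^2-\frac13gg^*\equiv0$. Divide by $z^M$ and set $z=e^{j\theta}$. We find that the trigonometric polynomial
\[
1+\bar g-\tfrac12z^{-M}g^2-\tfrac13|g|^2
\]
has only strictly positive frequencies. The same is true of $g-\frac12z^M\bar g^2$, because $\deg g<M/2$. The sum of these two polynomials is real. A real trigonometric polynomial with only positive frequencies is zero, so
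\begin{equation}\label{eq:quad}
|g|^2+3\re(z^{-M}g^2)-6\re g=3\qquad(|z|=1).
\end{equation}

\emph{Step 2: factorization.} Put $\phi=M\theta/2$ and write $g=e^{j\phi}(x+jy)$ with $x,y$ real. Then \eqref{eq:quad} reads $4x^2-2y^2-6x\cos\phi+6y\sin\phi=3$. Completing the squares gives
\[
(4x-3\cos\phi)^2-2(2y-3\sin\phi)^2=\tfrac32(9\cos M\theta+5).
\]
Define $U_\pm=e^{j\phi}\big[(4x-3\cos\phi)\pm\sqrt2(2y-3\sin\phi)\big]$. These are polynomials in $z$, namely
\[
U_\pm=2(g+g^*)-\tfrac32(z^M+1)\mp j\sqrt2\Big(g-g^*-\tfrac32(z^M-1)\Big),
\]
and they satisfy
\begin{equation}\label{eq:factor}
U_+U_-=\tfrac34\,(9z^{2M}+10z^M+9).
\end{equation}

\emph{Step 3: the obstruction.} The polynomial $U_+$ has degree $M$. Its constant term is $-\frac32(1+j\sqrt2)$ and its leading coefficient is $-\frac32(1-j\sqrt2)$. The product of its zeros is therefore $\pm\rho$, where
\[
\rho=\frac{1+j\sqrt2}{1-j\sqrt2}=\frac{-1+2\sqrt{-2}}3 .
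\]
By \eqref{eq:factor}, each zero $\xi$ of $U_+$ satisfies $\xi^M=(-5\pm2\sqrt{-14})/9$. Consequently,
\[
\rho^M\in\mathbb Q(\sqrt{-14})\cap\mathbb Q(\sqrt{-2})=\mathbb Q .
\]
As $|\rho|=1$, this gives $\rho^M=\pm1$. Then $\rho+\bar\rho$ is an algebraic integer. But $\rho+\bar\rho=-2/3$, a contradiction. \hfill$\Box$

\subsection{Proof of Theorem \ref{T:main}}\label{pf:main}
(a) The window $\W$ has $2N-1$ elements, so it contains at most one multiple of $m=M/2\geq2N-1$. Apply Lemmas \ref{L:grid}(ii) and \ref{L:bound}.

(b) It suffices to show that no tight set exists. For $M<2N$, this is part of Lemma \ref{L:gap}. Let $2N\leq M\leq4N-3$, so that $N_2=\lceil M/2\rceil$, and suppose that a tight set exists. Since $M/4<N$, we have $s_k=0$ for $1\leq k\leq M/4$.

If $M$ is even, then $M\leq4N-4$, and $\W=[M-2N+2:M]$ contains $[M/2:M]$. If $M$ is odd, then $\W=[M-2N+3:M+1]$ contains $[2N:M]$. In this case Lemma \ref{L:gap} also gives $s_k=0$ for $M/2<k<2N$, because $M-2N<M/2$. For either parity, $s_k=0$ for $M/2\leq k\leq M$. This contradicts Lemma \ref{L:none}. \hfill$\Box$

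\subsection{Proof of Proposition \ref{P:high}}\label{pf:high}
Index the samples by $i\in\mathbb Z_M$ and put $\zeta_i=e^{j2\pi i/M}$. For $f\in\mathbb C^M$, let $\|f\|=\max_i|f_i|$ and $\hat f(k)=M^{-1}\sum_if_i\zeta_i^k$. Products and functions of vectors are taken entrywise. Set $L=6(2+\log M)$.

\emph{Step 1: a multiplier bound.} Let $I$ be an interval of at most $M$ integers, and let $\mu:I\to[-1,1]$ have total variation at most $2$. We claim that
\begin{equation}\label{eq:mult}
\max_i\Big|2\sum_{k\in I}\mu(k)\hat f(k)\zeta_i^{-k}\Big|\leq L\|f\| .
\end{equation}
Indeed, $|\sum_{k\in I}\zeta_i^k|$ is at most $M$ for $i=0$, and at most $M/(2|i|)$ for $0<|i|<M/2$. Its average over $i$ is thus at most $2+\log M$. This proves \eqref{eq:mult} for $\mu=1$, with $L/3$ in place of $L$. By summation by parts, a general $\mu$ is a linear combination of indicators of subintervals whose coefficients have absolute sum at most $3$. The claim follows.

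\emph{Step 2: noise shaping.} Define integer matrices $\Gamma$ and $\Delta$ by
\[
(\Gamma f)_i=2f_i-f_{i-1}-f_{i+1},\qquad \Delta=\Gamma(\mathrm{Id}-\Gamma).
\]
Then $\|\Delta f\|\leq12\|f\|$, and
\[
\widehat{\Delta f}(k)=\gamma_k(1-\gamma_k)\hat f(k),\qquad\gamma_k=4\sin^2(\pi k/M).
\]
Since $M$ is odd, $\gamma_k$ never equals $1$. So $\Delta$ is invertible on the real vectors of mean zero.

Let $r$ be the least integer with $4^r\geq4\pi L^2$. Choose a real vector $b$ of mean zero and a constant $\lambda$ of modulus one such that $\zeta_i^ce^{jb_i}=\lambda\zeta_i^{2N-1}$ for all $i$. To do so, take arguments of the numbers $\zeta_i^{2N-1-c}$ and subtract their mean. Write $b=\Delta^rw$ with $w$ real. Reduce the entries of $w$ modulo $2\pi$ to get $w'$ with $\|w'\|\leq\pi$, and put $y=\Delta^rw'$. Since $\Delta$ has integer entries, $y-b\in2\pi\mathbb Z^M$. Thus
\begin{equation}\label{eq:y}
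\zeta_i^ce^{jy_i}=\lambda\zeta_i^{2N-1},\qquad\|y\|\leq\pi12^r .
\end{equation}
For $k\in[1:N-1]$ we have $k/M<1/6$, so $\gamma_k$ increases with $k$ and lies in $(0,1)$. The sequence $\mu(k)=(4\gamma_k(1-\gamma_k))^r$ is therefore unimodal with values in $[0,1]$. Applying \eqref{eq:mult} to $w'$ gives
\begin{equation}\label{eq:ylow}
\max_i\Big|2\sum_{k=1}^{N-1}\hat y(k)\zeta_i^{-k}\Big|\leq\pi L4^{-r}\leq\frac1{4L}.
\end{equation}

Put $K=\pi12^r+1$ and $\delta=N/c$. Since $4^r<16\pi L^2$, we have $K=O(L^4)$. For a suitable absolute constant $C_1$, the hypothesis on $c$ therefore implies
\begin{equation}\label{eq:delta}
12L^2K^2\delta\leq1 .
\end{equation}

\emph{Step 3: the equations.} For a real vector $v$ with $\|v\|\leq1/L$, put $x=y+v$ and take the sampling points
\[
z_i=\zeta_ie^{jx_i/c}.
\]
We have $\|x\|\leq K$. The points are distinct, because $K/c\leq1/(12N)<\pi/M$.

For $k\in[1:N-1]$, define $E_k(v)=c\,s_k/(jkM)$. Expand the exponential, and note that a constant vector has no Fourier coefficient at $k$. This gives
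\begin{equation}\label{eq:E1}
E_k(v)=\hat v(k)+\hat y(k)+\sum_{n\geq2}\frac{(j\delta)^{n-1}}{n!}\Big(\frac kN\Big)^{n-1}\widehat{x^n}(k).
\end{equation}
For $k\in[N:3N-2]$, put $k'=k-2N+1$, so that $c+k'$ runs through $\W$. Define $E_k(v)=s_{c+k'}/(j\lambda M)$. By \eqref{eq:y}, $z_i^{c+k'}=\lambda\zeta_i^ke^{jv_i}e^{jk'x_i/c}$. With $u=e^{jv}-1-jv$, we obtain
\begin{equation}\label{eq:E2}
E_k(v)=\hat v(k)-j\hat u(k)-j\sum_{n\geq1}\frac{(j\delta)^n}{n!}\Big(\frac{k'}N\Big)^n\widehat{x^ne^{jv}}(k).
\end{equation}
The set is tight exactly when $E_k(v)=0$ for all $k\in[1:3N-2]$.

\emph{Step 4: a fixed point.} Define a continuous map into $\mathbb R^M$ by
\[
\Psi(v)_i=2\re\sum_{k=1}^{3N-2}\big(\hat v(k)-E_k(v)\big)\zeta_i^{-k}.
\]
On their respective intervals, the multipliers $(k/N)^{n-1}$ and $(k'/N)^n$ satisfy the assumptions of \eqref{eq:mult}. Also, $\|u\|\leq1/(2L^2)$ and $\delta K\leq1$. Hence \eqref{eq:ylow}--\eqref{eq:E2} give
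\begin{align*}
\|\Psi(v)\|&\leq\frac1{4L}+L\sum_{n\geq2}\frac{\delta^{n-1}K^n}{n!}+\frac1{2L}+L\sum_{n\geq1}\frac{(\delta K)^n}{n!}\\
&\leq\frac3{4L}+3L\delta K^2\leq\frac1L .
\end{align*}
So $\Psi$ maps the cube $\|v\|\leq1/L$ into itself, and it has a fixed point by Brouwer's theorem. Since $M\geq6N-3$, the frequencies $\pm1,\dots,\pm(3N-2)$ are distinct modulo $M$. Therefore $\widehat{\Psi(v)}(k)=\hat v(k)-E_k(v)$ for $k\in[1:3N-2]$. At the fixed point, all $E_k(v)$ vanish. \hfill$\Box$

\subsection{Proof of Proposition \ref{P:low}}\label{pf:low}
Put $\alpha=c-N$ and $\beta=c+N$, so that $\W$ consists of the integers in the open interval $(\alpha,\beta)$. If $M\geq\beta$, an $M$-grid is tight. Assume $M<\beta$. Then $c>5N-3\geq2N$, and the hypothesis $c\leq N^{3/2}/6$ forces $N>144$. It follows that $M>5.97N$ and $\alpha>3.97N$.

By Lemma \ref{L:grid}, it suffices to write $M=m+2m'$ with $m,m'\geq N$, where $\W$ contains no multiple of $m$ and at most one multiple of $m'$.

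\emph{Case 1: $\alpha\leq4.2N$.} Here $M<\beta\leq6.2N$. Choose an integer $m'\in[1.25N,1.3N]$. Then $3m'<\alpha$ and $5m'>\beta$. The number $m=M-2m'$ lies in $[3.37N,3.7N]$, so $m<\alpha$ and $2m>\beta$. This is a decomposition of the required kind.

\emph{Case 2: $\alpha>4.2N$.} Put $q=\lfloor\alpha/(2.1N)\rfloor\geq2$. Then $2.1N\leq\alpha/q<3.15N$. Also $q\leq\sqrt N/12$, so $N\geq144q^2\geq10(q+1)(4q+9)$. The interval $I=[\beta/(q+1),\alpha/q]$ has length
\[
\frac{\alpha/q-2N}{q+1}\geq\frac N{10(q+1)}\geq4q+9 .
\]
Let $m_-$ and $m_+$ be the least and the greatest odd integers in $I$. Then
\begin{equation}\label{eq:spread}
m_+-m_-\geq4q+5 .
\end{equation}
Each odd $m\in I$ satisfies $qm\leq\alpha$ and $(q+1)m\geq\beta$. So $m\geq2N$, and $\W$ contains no multiple of $m$. The corresponding numbers $m'=(M-m)/2$ are consecutive integers, all larger than $1.4N$.

Suppose that each of these $m'$ has two multiples $hm'$ and $(h+1)m'$ in $\W$. Then $m'<2N$ and
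\[
\alpha<hm'<\beta-m'<\alpha+0.6N .
\]
In particular, $q<\alpha/(2N)<h<\beta/N<0.8N$. If $h_1$ and $h_2$ belong to $m'$ and $m'+1$, then
\[
|h_1-h_2|\,m'\leq|h_1m'-h_2(m'+1)|+h_2<1.4N<m' .
\]
Hence $h$ is the same for all the $m'$. Subtracting $h(M-m_+)>2\alpha$ from $(h+1)(M-m_-)<2\beta$ gives
\[
h(m_+-m_-)+M-m_-<4N .
\]
By the choice of $m_\pm$, we also have $q(m_++2)>\alpha$ and $(q+1)(m_--2)<\beta$. Subtracting these gives
\[
m_--q(m_+-m_-)<2N+4q+2 .
\]
Add the last two displays and use $M\geq6N-3$. The result is $(h-q)(m_+-m_-)<4q+5$, which contradicts \eqref{eq:spread} because $h>q$. So some $m'$ has at most one multiple in $\W$. \hfill$\Box$

\subsection{Proof of Theorem \ref{T:odd}}\label{pf:odd}
Even values of $M$ are covered by Theorem \ref{T:main}(a). The number $3(2N-1)$ is achievable by Lemma \ref{L:grid}(ii). An odd $M\geq10N-5$ is the sum of this number and an even number that is at least $4N-2$. Lemma \ref{L:grid}(iii) now proves (a).

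For odd $M$ with $6N-3\leq M<10N-5$, Propositions \ref{P:high} and \ref{P:low} apply unless
\[
N^{3/2}/6<c<C_1N(\log(10N))^{10}.
\]
These inequalities bound $N$, and hence $c$, by absolute constants. Since $N_2\leq c$, this proves (b). Finally, only finitely many triples have both $N_2<C_0$ and $M<10N-6$. \hfill$\Box$

\subsection{Proof of Theorem \ref{T:typical}}\label{pf:typical}
We may assume $\epsilon\leq1$. By Theorem \ref{T:odd}(a), only $(4+\epsilon)N\leq M\leq10N$ needs attention. Fix such an $M$. We construct many decompositions $M=m+m'$ and show that, for most $N_1$, one of them gives two tight grids.

Let $\mathcal P$ be the set of primes in $(N^{1/3},2N^{1/3}]$, and put $r=\lfloor|\mathcal P|/10\rfloor$. By the prime number theorem, $r$ has order $N^{1/3}/\log N$. For large $N$, a positive integer not exceeding $10N$ has at most three divisors in $\mathcal P$.

Choose pairs $(m_h,m_h')$ for $h=1,\dots,r$ in turn, as follows. At most $3+6(h-1)$ primes in $\mathcal P$ divide $M$ or a number already chosen. Take two other primes $\ell\neq\ell'$ in $\mathcal P$. By the Chinese remainder theorem, there is an $m_h$ with $|m_h-M/2|\leq2N^{2/3}$ such that $\ell$ divides $m_h$ and $\ell'$ divides $m'_h=M-m_h$. Note that $\ell'$ does not divide $m_h$, since it does not divide $M$. Thus each term of the list $m_1,m_1',\dots,m_r,m_r'$ has a prime factor in $\mathcal P$ that divides no earlier term. For large $N$, all the terms are at least $(2+\epsilon/3)N$.

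Let $N_1$ be uniformly distributed modulo the least common multiple of the list. Fix a term $m$, and condition on the residues of $N_1$ modulo all earlier terms. Then $2N_1$ is uniformly distributed on a coset of a subgroup of $\mathbb Z_m$. The order of this subgroup is divisible by the new prime factor of $m$, so it exceeds $N^{1/3}$. The window $\W$ contains no multiple of $m$ exactly when $2N_1\bmod m$ lies in $[1:m-2N+1]$. For large $N$, the conditional probability of this event is at least
\[
\frac{m-2N+1}m-N^{-1/3}\geq\frac\epsilon7-N^{-1/3}\geq\frac\epsilon8 .
\]
Given the residues modulo the earlier pairs, both grids of the $h$th pair are therefore tight with probability at least $\epsilon^2/64$. In that event $M$ is achievable, by Lemma \ref{L:grid}. The values of $N_1$ for which all $r$ pairs fail form a periodic set of density at most $(1-\epsilon^2/64)^r$.

Let $\mathcal E$ be the union of these sets over $M$. It is periodic, and its density is at most $10Ne^{-\epsilon^2r/64}$. This is less than $\exp(-N^{1/4})$ for large $N$. \hfill$\Box$

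\end{document}
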